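# Structure preserving smoothed analysis of quaternion and block Toeplitz systems, with an application to relaxed greedy Kaczmarz methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that adding independent Gaussian noise to the samples of an arbitrary square quaternion or block Toeplitz matrix makes it polynomially well conditioned with high probability. The bound is polynomial in the order, the block size and the signal-to-noise ratio. We also bound the expected proportion of small singular values uniformly in the order. Both results follow from a deterministic inequality for block Loewner matrices, which also shows that the condition number of a complex block Toeplitz matrix is polynomially equivalent to its reciprocal relative structured distance to singularity. When signal and noise are pure quaternions, we bound the smallest singular value independently of the signal, and we show that this is impossible for general quaternion signals. Consequently, the quaternion relaxed greedy randomized Kaczmarz (QRGRK) method has polynomial smoothed complexity on the square signal filter problem.

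*Keywords.* Quaternion linear systems, Block Toeplitz matrix, Smoothed analysis, Structured distance to singularity, Relaxed greedy selection.

## 1. Introduction

Quaternion linear systems arise when three or four related channels are processed together. Let $\mathbb Q$ be the quaternion skew-field. Given input samples $\mathbf t_k\in\mathbb Q$ and an output $\mathbf c\in\mathbb Q^n$, the signal filter problem asks for weights $\mathbf x\in\mathbb Q^n$ with

$$\mathbf T\mathbf x=\mathbf c,\qquad \mathbf T=(\mathbf t_{p-q})_{p,q=0}^{n-1}. \tag{1}$$

Jia and Ng [7] studied this problem for noisy samples of the Lorenz attractor. Zheng, Ding and Huang [20] solved it with the QRGRK method, a structure preserving version of the Kaczmarz methods in [1, 2, 16]. Their analysis guarantees relative error $\varepsilon$ after about $\|\mathbf T\|_F^2\,\sigma_{\min}^{-2}(\mathbf T)\log(1/\varepsilon)$ iterations. This becomes a complexity bound only when $\sigma_{\min}(\mathbf T)$ is bounded below. No such bound exists without noise, since a constant signal gives a matrix of rank one. We ask whether the noise in the samples suffices, whatever the signal may be.

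For independent Gaussian noise in all $n^2$ entries, the answer is due to Sankar, Spielman and Teng [14]. A Toeplitz matrix has only $2n-1$ samples, and the structured case is a recognized challenge. Pan and Qian [12] obtained a conditional estimate for scalar Gaussian Toeplitz matrices. Nie [11] proved a polynomial bound for matrices $M$ with jointly Gaussian entries, provided that $u^*Mv$ is unlikely to be small for every pair of unit vectors. For symmetric matrices only $u=v$ is needed. This covers real scalar Toeplitz matrices, because reversing their columns produces symmetric Hankel matrices. For the same class, Rump [13] showed that the distance to the nearest singular Toeplitz matrix equals $\sigma_{\min}$.

This symmetry is lost when the entries do not commute. The left and right null vectors of a quaternion or block Toeplitz matrix can occupy different frequencies. Every structured perturbation then has an exponentially small first-order effect (Theorem 5.2). Nie's hypothesis fails, and Rump's identity fails by an exponential factor. To our knowledge, no polynomial smoothed bound was known even for $2\times2$ blocks. We replace symmetry by the fact that a certain transfer matrix has determinant one.

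In the following summary, $d$ is the block size and $K$ is bounded by a fixed polynomial in $d$. The noise level is $\tau$, and $\rho\ge1$ is the signal-to-noise parameter defined in (3).

- For every square real block, complex block or quaternion Toeplitz matrix with Gaussian noise in its samples, $\sigma_{\min}\ge\tau\beta^7/(K\rho^4n^9)$ with probability at least $1-\beta$. The expected number of singular values below $\delta\tau\sqrt n$ is at most $Kn(\rho^5\delta)^{1/17}$ (Theorem 4.3).
- Every nonsingular complex block Toeplitz matrix satisfies $\|T\|\|T^{-1}\|\le K(n\|T\|/\operatorname{dist}(T))^5$, where $\operatorname{dist}(T)$ is its structured distance to singularity (Theorem 4.1).
- If signal and noise are pure quaternions, then $\mathbb P(\sigma_{\min}\le\eta)\le16n\eta^2/\tau^2$ for every signal. With four channels, a power of $\rho$ is unavoidable (Theorems 5.1 and 5.2).
- QRGRK has polynomial smoothed complexity on (1). For a uniformly random filter, a fixed positive relaxation parameter and bounded $\rho$, it reaches any fixed accuracy with any fixed confidence in $O(n)$ iterations (Theorem 6.2).

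Section 2 collects notation and elementary lemmas. Section 3 proves the deterministic inequality, and Section 4 applies it to block Toeplitz matrices. Section 5 compares three and four quaternion channels. Section 6 treats QRGRK, and Section 7 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $[n]=\{1,\dots,n\}$. The number of singular values of $A$ in $[0,\eta]$ is $\mathcal N_A(\eta)$. The letter $C$ denotes absolute constants, and $X\lesssim Y$ means $X\le Cd^CY$.

We identify $\mathbb C$ with $\mathbb R+\mathbb R\mathbf i$. The complex adjoint is

$$\chi(a+b\mathbf j)=\begin{pmatrix}a&b\\-\bar b&\bar a\end{pmatrix},\qquad a,b\in\mathbb C .$$

Applied entrywise, it preserves products and conjugate transposes, and it doubles the multiplicity of each singular value [19]. It turns a quaternion Toeplitz matrix into a block Toeplitz matrix with $d=2$.

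Let $e_1,\dots,e_\nu\in\mathbb C^{d\times d}$ be one of the following families:

- the matrix units (real blocks);
- the matrix units and their multiples by $\mathbf i$ (complex blocks);
- $\chi(1),\chi(\mathbf i),\chi(\mathbf j),\chi(\mathbf k)$ (quaternions).

In each case every $\Xi\in\mathbb C^{d\times d}$ equals $\sum_b\xi_be_b$ for complex $\xi_b$ with $\sum_b|\xi_b|^2\le\|\Xi\|_F^2$. Our noise model is

$$T=(t_{p-q})_{p,q=0}^{n-1},\qquad t_k=s_k+\tau\sum_{b=1}^{\nu}g_{k,b}e_b\quad(|k|<n). \tag{2}$$

Here the $s_k\in\mathbb C^{d\times d}$ are arbitrary and deterministic, $\tau>0$, and the $g_{k,b}$ are independent standard real Gaussians. We put

$$\rho^2=1+\frac1{n\tau^2}\sum_k\|s_k\|_F^2 . \tag{3}$$

The geometric mean of a random variable is $\mathcal M(Z)=\exp\mathbb E\log|Z|$. It is multiplicative, and $\mathcal M(Z)\le\mathbb E|Z|$. The logarithm of the modulus of a nonzero polynomial is integrable for all the distributions used below. The next lemma is in the spirit of the estimates for logarithmic derivatives of Mahler [9] and Kane [8].

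**Lemma 2.1.** *Let $\xi_1,\xi_2,\dots$ be independent and uniform on the complex disc $|z|\le r$, and let $f$ be a nonzero polynomial in these variables.*

1. *We have $|f(0)|\le\mathcal M(f)$, with equality if $f$ has no zero in the closed polydisc.*
2. *If $f$ has degree at most $m$ in $\xi_1$, then $\mathbb E|\partial_1f/f|\le2m/r$.*
3. *If $f$ has degree at most one in each variable and $c$ is the coefficient of a monomial of degree $m$, then $\mathcal M(f)\ge|c|(r/2)^m$.*

*Proof.* The mean $\mathbb E\log|\xi_1-z|$ equals $\log|z|$ for $|z|\ge r$, and $\log r-\frac12+|z|^2/(2r^2)$ otherwise. It is therefore at least $\log\max\{|z|,r/2\}$. Also $\mathbb E|\xi_1-z|^{-1}\le\mathbb E|\xi_1|^{-1}=2/r$. Factoring $f$ in $\xi_1$ gives the second assertion. Factoring in one variable at a time gives the other two. □

**Lemma 2.2.** *Let $\gamma$ be a standard real Gaussian, and let $f\ne0$ be a complex polynomial in one variable of degree at most $m$. Then*

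$$\big|\mathbb E\log|f(\gamma+z)|-\mathbb E\log|f(\gamma)|\big|\le2m|z|\qquad(z\in\mathbb C).$$

*If $f$ has no real zero, then $|\mathbb E(\log|f|)''(\gamma)|\le m$.*

*Proof.* For $\operatorname{Im}z>0$ we have $\mathbb E(\gamma-z)^{-1}=\mathbf i\int_0^\infty e^{-t^2/2+\mathbf itz}\,dt$. By differentiation and conjugation, $|\mathbb E(\gamma-z)^{-1}|\le2$ and $|\mathbb E(\gamma-z)^{-2}|\le1$ for all nonreal $z$. In particular, the continuous function $z\mapsto\mathbb E\log|\gamma-z|$ is $2$-Lipschitz. Now sum over the zeros of $f$. □

Given distinct nodes $y_1,\dots,y_N\in\mathbb C$ and matrices $D_i,F_i\in\mathbb C^{d\times d}$, the *block Loewner matrix* $A=\mathcal L(D,F)$ has blocks

$$A_{ii}=D_i,\qquad A_{ij}=\frac{F_i-F_j}{y_i-y_j}\quad(i\ne j).$$

We call the $2Nd^2$ entries of the $D_i$ and $F_i$ its *parameters*. Changing one parameter changes $A$ by a matrix of rank at most two, so every minor has degree at most two in each parameter. Principal block submatrices of $A$ are again block Loewner matrices.

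The passage from Toeplitz to Loewner form is classical [5, 6]. We need it with norm estimates. Let $\omega_i=e^{2\pi\mathbf ii/n}$ and $y_i=n\omega_i$ for $i\in[n]$. If $i$ and $j$ have cyclic distance $m$, then

$$4m\le|y_i-y_j|\le2\pi m. \tag{4}$$

**Lemma 2.3.** *There are unitary matrices $U_1,U_2$ such that $T\mapsto U_1TU_2$ maps the block Toeplitz matrices onto the block Loewner matrices with these nodes. The image of $T=(t_{p-q})$ has a representation $\mathcal L(D,F)$ with*

$$\sum_i(\|D_i\|_F^2+\|F_i\|_F^2)\le3n\sum_k\|t_k\|_F^2. \tag{5}$$

*Conversely, the preimage of any $\mathcal L(D,F)$ satisfies*

$$\sum_k\|t_k\|_F^2\le\frac4n\sum_i(\|D_i\|_F^2+\|F_i\|_F^2). \tag{6}$$

*Proof.* Define $A_{ij}=n^{-1}\sum_{p,q}\omega_i^p\,t_{p-q}\,\omega_j^{-q-1}$. Summing a geometric series along each diagonal gives $A=\mathcal L(D,F)$ with

$$D_i=\omega_i^{-1}\sum_{k=0}^{n-1}c_k\omega_i^k,\qquad F_i=-\sum_{k=1}^{n-1}w_k\omega_i^k .$$

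Here $c_0=t_0$, while $c_k=(1-k/n)t_k+(k/n)t_{k-n}$ and $w_k=t_k-t_{k-n}$ for $k\ge1$. Parseval's identity gives (5).

Conversely, subtracting their mean from the $F_i$ leaves $\mathcal L(D,F)$ unchanged and does not increase $\sum_i\|F_i\|_F^2$. Fourier inversion then determines the $c_k$ and $w_k$. The formulas $t_k=c_k+(k/n)w_k$ and $t_{k-n}=c_k-(1-k/n)w_k$ give (6). □

## 3. The inverse of a block Loewner matrix

In this section the nodes are arbitrary, subject to $|y_i-y_j|\ge1$ for $i\ne j$. Put

$$\ell=1+\max_{i,j}|y_i-y_j|,\qquad h=1+\max_k\sum_{p\ne k}|y_p-y_k|^{-1}.$$

Let $A^0=\mathcal L(D^0,F^0)$ be nonsingular. Form a random matrix $A=\mathcal L(D,F)$ by adding to every parameter an independent variable that is uniform on the disc $|z|\le r$. Define

$$X_r(A^0)=\mathbb E\log|\det A|-\log|\det A^0| .$$

By Lemma 2.1, $X_r(A^0)\ge0$, with equality if no such perturbation is singular. Expected logarithmic determinants are also the main tool in [11]. For Loewner matrices, this one number controls the whole inverse.

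**Theorem 3.1.** *If $\|D_i^0\|_F,\|F_i^0\|_F\le a$ for all $i$ and $0<r\le a$, then*

$$\|(A^0)^{-1}\|\lesssim N\ell h^2\,\frac{a^4}{r^5}\,e^{X_r(A^0)} .$$

*Proof.* Every principal block minor of $A$ is a nonzero polynomial in the parameters, as one sees by taking $D_i=I$ and $F_i=0$. Hence all inverses below exist almost surely. Let $R=A^{-1}$, with blocks $R_{ij}$. For $S\subseteq[N]$, let $B$ be the principal block submatrix on $S^c$, and let

$$\Sigma^S=A_{S,S}-A_{S,S^c}B^{-1}A_{S^c,S}$$

be its Schur complement. Then $(\Sigma^S)^{-1}=R_{S,S}$.

The plan is to bound the product of $R_{ij}$ and $R_{ji}$ from above, and then to bound $R_{ji}$ from below.

*Step 1: products of opposite blocks.* The entries of $R_{ii}$ are the logarithmic derivatives of $\det A$ in the entries of $D_i$. By Lemma 2.1,

$$\mathbb E\|R_{ii}\|\lesssim1/r. \tag{7}$$

Let $i\ne j$, and fix an entry $u=(R_{ij})_{\alpha\beta}$. Since $\partial R=-R(\partial A)R$,

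$$u\,(R_{ji})_{\gamma\delta}=-\frac{\partial(R_{ii})_{\alpha\delta}}{\partial(D_j)_{\beta\gamma}} .$$

Each entry of $R_{ii}$ is, up to sign, a quotient of two minors. Thus $|u|\,\|R_{ji}\|\le\|R_{ii}\|Z$, where $Z$ is a sum of at most $2d^2$ moduli of logarithmic derivatives of nonzero minors. Lemma 2.1 gives $\mathbb EZ\lesssim1/r$, and so

$$\mathcal M(u)\,\mathcal M(\|R_{ji}\|)\lesssim r^{-2}. \tag{8}$$

*Step 2: diagonal blocks of Schur complements.* We claim that

$$\mathbb E\|\Sigma^S_{kk}\|\lesssim ha^2/r\qquad(k\in S). \tag{9}$$

For $p\in S^c$ put $G_p=A_{pk}=A_{kp}$. Fix a matrix unit $\Xi$, and let $W$ be the block matrix on $S^c$ with blocks $W_{pq}=G_p\Xi G_q$. Then

$$\operatorname{tr}(\Xi\,\Sigma^S_{kk})=\operatorname{tr}(\Xi D_k)-\operatorname{tr}(B^{-1}W).$$

Set

$$\Phi_p=-(y_p-y_k)G_p\Xi G_p,\qquad\Psi_p=G_p\Xi G_p-D_p\Xi G_p-G_p\Xi D_p .$$

Using $F_p-F_k=(y_p-y_k)G_p$, we find for $p\ne q$ that

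$$\begin{aligned}(y_p-y_q)W_{pq}&=(F_p-F_k)\Xi G_q-G_p\Xi(F_q-F_k)\\&=(F_p-F_q)\Xi G_q+G_p\Xi(F_p-F_q)+\Phi_p-\Phi_q .\end{aligned}$$

Therefore $W=B\operatorname{diag}(\Xi G_p)+\operatorname{diag}(G_p\Xi)B+\mathcal L(\Psi,\Phi)$, and

$$\operatorname{tr}(B^{-1}W)=2\sum_{p\in S^c}\operatorname{tr}(\Xi G_p)+\operatorname{tr}\big(B^{-1}\mathcal L(\Psi,\Phi)\big).$$

The last trace is a linear combination of the logarithmic derivatives of $\det B$ in its parameters. The coefficients are the entries of the $\Psi_p$ and $\Phi_p$. Throughout the polydisc,

$$\|G_p\|\lesssim\frac a{|y_p-y_k|},\qquad\|\Phi_p\|+\|\Psi_p\|\lesssim\frac{a^2}{|y_p-y_k|}.$$

Lemma 2.1 now gives $\mathbb E|\operatorname{tr}(\Xi\,\Sigma^S_{kk})|\lesssim a+ha+ha^2/r$, which proves (9).

*Step 3: a transfer matrix of determinant one.* Take $S=\{i,j\}$ and put

$$P_p=(F_p,\ -I),\qquad Q_p=\begin{pmatrix}I\\F_p\end{pmatrix},$$

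so that $P_pQ_q=F_p-F_q$. Let $\mathcal P$ be the block column with blocks $P_p/(y_i-y_p)$, and let $\mathcal Q$ be the block row with blocks $Q_q/(y_j-y_q)$, for $p,q\in S^c$. The definition of $\Sigma^S$ gives

$$(y_j-y_i)\Sigma^S_{ji}=P_jMQ_i,\qquad M=I_{2d}+(y_j-y_i)\mathcal QB^{-1}\mathcal P. \tag{10}$$

Matrices of this kind are familiar from the theory of integrable operators [3]. Note that $M$ does not depend on $F_i$ or $F_j$.

We have $\det M=\det(B+(y_j-y_i)\mathcal P\mathcal Q)/\det B$. The $(p,q)$ block of the matrix in the numerator is

$$\left(1+\frac{(y_j-y_i)(y_p-y_q)}{(y_i-y_p)(y_j-y_q)}\right)B_{pq}=\frac{\lambda_p}{\lambda_q}B_{pq},\qquad\lambda_p=\frac{y_j-y_p}{y_i-y_p}.$$

That matrix is similar to $B$, so $\det M=1$.

*Step 4: a lower bound for the opposite block.* Condition on all parameters except $F_i=F_i^0+U$ and $F_j=F_j^0+V$. The matrix

$$M'=\begin{pmatrix}I&0\\F_j^0&-I\end{pmatrix}M\begin{pmatrix}I&0\\F_i^0&I\end{pmatrix}$$

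is then fixed, $|\det M'|=1$, and

$$P_jMQ_i=M'_{21}+VM'_{11}+M'_{22}U+VM'_{12}U. \tag{11}$$

Put $r_0=r/2$. The matrix

$$\begin{pmatrix}r_0M'_{11}&r_0^2M'_{12}\\M'_{21}&r_0M'_{22}\end{pmatrix}$$

has determinant of modulus $r_0^{2d}$. By Hadamard's inequality, one of its entries has modulus at least $r_0/\sqrt{2d}$.

Each of its entries has the form $c\,r_0^m$, where $c$ is the coefficient of a monomial of degree $m$ in some entry of (11). The entries of (11) have degree at most one in each entry of $U$ and $V$. The third part of Lemma 2.1 therefore shows that the conditional geometric mean of $\|P_jMQ_i\|$ is at least $r_0/\sqrt{2d}$. Averaging its logarithm and using (10), we obtain

$$\mathcal M(\|\Sigma^S_{ji}\|)\gtrsim r/\ell .$$

The identity $\Sigma^SR_{S,S}=I$ gives $\Sigma^S_{ji}=-\Sigma^S_{jj}R_{ji}R_{ii}^{-1}$, and $R_{ii}^{-1}=\Sigma^{\{i\}}$. Applying (9) twice yields

$$\mathcal M(\|R_{ji}\|)\gtrsim\frac{r^3}{\ell h^2a^4}. \tag{12}$$

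*Step 5: return to $A^0$.* By (7), (8) and (12), every entry $u$ of $R$ satisfies $\mathcal M(u)\lesssim\ell h^2a^4/r^5$. The cofactor $u\det A$ is a polynomial. By Lemma 2.1, its modulus at $A^0$ is at most $\mathcal M(u)\mathcal M(\det A)$. Dividing by $|\det A^0|$ bounds the corresponding entry of $(A^0)^{-1}$ by $\mathcal M(u)e^{X_r(A^0)}$. Finally, the spectral norm is at most $Nd$ times the largest modulus of an entry. □

## 4. The conditioning of block Toeplitz matrices

For a complex block Toeplitz matrix $T$, let $\operatorname{dist}(T)$ be the least spectral norm of a complex block Toeplitz matrix $E$ such that $T+E$ is singular. Clearly $\sigma_{\min}(T)\le\operatorname{dist}(T)\le\|T\|$.

**Theorem 4.1.** *Every nonsingular complex block Toeplitz matrix with $n\times n$ blocks of size $d$ satisfies*

$$\frac{\|T\|}{\operatorname{dist}(T)}\le\|T\|\,\|T^{-1}\|\lesssim\left(\frac{n\|T\|}{\operatorname{dist}(T)}\right)^5 .$$

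*Proof.* Let $A^0$ be the Loewner form of $T$. By (4), $\ell\lesssim n$ and $h\lesssim\log(2n)$. The first block row and column show that $\sum_k\|t_k\|_F^2\le2d\|T\|^2$. By (5), we may take $a=\sqrt{6dn}\,\|T\|$.

Changing each parameter by at most $r$ changes $A^0$ by at most $2dhr$ in norm, by the row and column sum bound. Hence $X_r(A^0)=0$ for $r=\operatorname{dist}(T)/(4dh)$. Theorem 3.1 gives $\|T^{-1}\|\lesssim n^4h^7\|T\|^4/\operatorname{dist}(T)^5$, and $h^7\lesssim n$. □

We turn to the model (2). In the proofs below we rescale so that $\tau=n^{-1/2}$. Let $A=\mathcal L(D,F)$ now denote the Loewner form of $T$, and put $\mu_i=\mathbb E(\|D_i\|_F^2+\|F_i\|_F^2)$. By (5),

$$\sum_{i\in[n]}\mu_i\lesssim n\rho^2. \tag{13}$$

A *window* is a set $W\subseteq[n]$ of consecutive indices, and $A_W$ is the corresponding principal block submatrix.

**Lemma 4.2.** *There is $K_0\lesssim1$ such that, for every window $W$ of size $N$ and all $0<r\le a$,*

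$$\mathbb P\left(\sigma_{\min}(A_W)\le\frac{r^5}{K_0a^4N^2\log^2(2N)}\right)\lesssim Nr+\frac1{a^2}\sum_{i\in W}\mu_i .$$

*Proof.* We first show that

$$\mathbb EX_r(A_W)\lesssim Nr. \tag{14}$$

Let $E$ be a fixed Loewner matrix on $W$. Then $\det(A_W+E)$ is a nonzero polynomial in the $g_{k,b}$, because complex values of these variables produce every Loewner matrix on $W$. It suffices to show that changing one parameter of $E$ by at most $r$ changes $\mathbb E\log|\det(A_W+E)|$ by $\lesssim r$. Telescoping over the $2Nd^2$ parameters and Fubini's theorem then give (14).

By Lemma 2.3, such a change is produced by adding $u_k\Xi$ to each $t_k$. Here $\Xi$ is a matrix unit, $\sum_k|u_k|^2\le4r^2/n$, and the scalar Toeplitz matrix $(u_{p-q})$ has rank at most two. Split $u$ into real and imaginary parts, and expand $\Xi$ in the $e_b$. The change becomes a sum of at most $2\nu$ changes of the form

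$$t_k\mapsto t_k+z\tau v_ke_b\qquad(|k|<n).$$

Here $z\in\mathbb C$, $|z|\le2r$, and $v$ is a real unit vector whose Toeplitz matrix has rank at most four.

The variable $\gamma=\sum_kv_kg_{k,b}$ is a standard Gaussian, independent of the Gaussian components orthogonal to it. Conditionally on those components, the determinant is a polynomial in $\gamma$ of degree at most $4d$, and the change replaces $\gamma$ by $\gamma+z$. Lemma 2.2 proves (14).

Since $X_r\ge0$, Markov's inequality gives $\mathbb P(X_r(A_W)>1)\lesssim Nr$. The probability that some $\|D_i\|_F$ or $\|F_i\|_F$ with $i\in W$ exceeds $a$ is at most $a^{-2}\sum_{i\in W}\mu_i$. Outside these two events, apply Theorem 3.1 with $\ell\lesssim N$ and $h\lesssim\log(2N)$. □

The following is our main result. Its second part is an estimate of Wegner type [18].

**Theorem 4.3.** *There is $K\le Cd^C$ such that the matrix $T$ in (2) has the following properties, for every $n$ and every signal $(s_k)$.*

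1. *For $0<\beta<1$, with probability at least $1-\beta$,*
$$\sigma_{\min}(T)\ge\frac{\tau\beta^7}{K\rho^4n^9}.$$
2. *For every $\delta>0$,*
$$\mathbb E\,\mathcal N_T(\delta\tau\sqrt n)\le Kn(\rho^5\delta)^{1/17}.$$

*Proof.* For the first part, apply Lemma 4.2 with $W=[n]$, $r=\beta/(K_1n)$ and $a^2=K_1n\rho^2/\beta$, where $K_1\lesssim1$ is large enough. By (13), with probability at least $1-\beta$,

$$\frac{\sigma_{\min}(T)}{\tau\sqrt n}\gtrsim\frac{\beta^7}{\rho^4n^9\log^2(2n)} .$$

The assertion follows because $\log^2(2n)\le C\sqrt n$.

For the second part, fix integers $L,m\ge1$ and partition $[n]$ into $\lceil n/L\rceil$ windows of size at most $L$. Let $A'$ be the direct sum of the matrices $A_W$. We claim that $A=A'+A''+A'''$, where

$$\operatorname{rank}A''\lesssim\frac nL\,m\log(2L),\qquad\mathbb E\|A'''\|_F^2\lesssim4^{-m}n\rho^2. \tag{15}$$

This is trivial if there is only one window. Otherwise there are at most $2n/L$ windows, and we use the multipole expansion that underlies fast Toeplitz solvers [10].

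The indices of a window $W$ whose cyclic distance from $W^c$ lies in $[2^t,2^{t+1})$ can be covered by two runs of at most $2^t$ consecutive indices. Cut each run into at most four nearly equal pieces. This partitions $W$ into at most $C\log(2L)$ pieces $I$. Choose a node $y_I$ in each piece. By (4),

$$|y_i-y_I|\le\tfrac12|y_j-y_I|\qquad(i\in I,\ j\notin W).$$

For these $i$ and $j$, write

$$\frac1{y_i-y_j}=-\sum_{t=0}^{m-1}\frac{(y_i-y_I)^t}{(y_j-y_I)^{t+1}}+\left(\frac{y_i-y_I}{y_j-y_I}\right)^m\frac1{y_i-y_j}.$$

Call the two terms $\kappa''_{ij}$ and $\kappa'''_{ij}$, and set both to zero when $i$ and $j$ lie in the same window. Define $A''_{ij}=\kappa''_{ij}(F_i-F_j)$ and $A'''_{ij}=\kappa'''_{ij}(F_i-F_j)$.

The rows of $\kappa''$ in one piece span a space of dimension at most $m$, and $\operatorname{rank}A''\le2d\operatorname{rank}\kappa''$. Also $|\kappa'''_{ij}|\le2^{-m}/|y_i-y_j|$ and $\sum_{j\ne i}|y_i-y_j|^{-2}\le C$. Together with (13), these facts prove (15).

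At most $\eta^{-2}\|A'''\|_F^2$ singular values of $A'''$ exceed $\eta$. The min–max principle therefore gives

$$\mathcal N_A(\eta)\le\mathcal N_{A'}(2\eta)+\operatorname{rank}A''+\eta^{-2}\|A'''\|_F^2. \tag{16}$$

Take $r=L^{-2}$, $a=\rho L$ and $\eta=\eta_L=\big(2K_0\rho^4L^{16}\log^2(2L)\big)^{-1}$. Lemma 4.2 and (13) give

$$\mathbb E\,\mathcal N_{A'}(2\eta_L)\lesssim\sum_W|W|\Big(Lr+a^{-2}\sum_{i\in W}\mu_i\Big)\lesssim\frac nL .$$

Choose $m\lesssim\log(2\rho L)$ so that $4^{-m}\rho^2\eta_L^{-2}\le1/L$. By (15) and (16),

$$\mathbb E\,\mathcal N_A(\eta_L)\lesssim\frac nL\log(2L)\log(2\rho L)\lesssim n\rho^{1/17}L^{-33/34}.$$

There is $K_2\lesssim1$ with $\eta_L\ge(K_2\rho^4L^{33/2})^{-1}$ for all $L$. If $K_2\rho^4\delta\le1$, take $L=\lfloor(K_2\rho^4\delta)^{-2/33}\rfloor$. Then $\delta\le\eta_L$, and the last display is $\lesssim n(\rho^5\delta)^{1/17}$. If $K_2\rho^4\delta>1$, the trivial bound $\mathcal N_A\le nd$ suffices. □

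**Remark 4.4.** A polynomial bound for $\sigma_{\min}$ does not require Gaussian noise. Suppose that the $g_{k,b}$ are independent, with densities and second moments at most one. Since $\log(1+x)\le\sqrt x$, adding $z\in\mathbb C$ to one of them changes the expected logarithm of the determinant's modulus by at most $3nd|z|^{1/2}$. By (6), a perturbation in the polydisc corresponds to shifts with $\sum|z_{k,b}|^2\lesssim nr^2$. Hence $\mathbb EX_r(A)\lesssim n^2\sqrt r$. Taking $r=\beta^2/(K_1n^4)$ in the proof of the first part gives $\sigma_{\min}(T)\gtrsim\tau\beta^{12}\rho^{-4}n^{-24}$ with probability at least $1-\beta$.

## 5. Quaternion signals with three and four channels

Three-dimensional signals, including the Lorenz signal, are represented by pure quaternions. In the *pure model*,

$$\mathbf t_k=\mathbf s_k+\tau(g_{k,1}\mathbf i+g_{k,2}\mathbf j+g_{k,3}\mathbf k),\qquad\Re(\mathbf s_k)=0 .$$

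The *full model* is the quaternion case of (2), with arbitrary $\mathbf s_k\in\mathbb Q$. In both, $\rho$ is given by (3) with $s_k=\chi(\mathbf s_k)$.

Reversing the columns of $\mathbf T$ produces a Hankel matrix with the same singular values. In the pure model this matrix is skew-Hermitian, which permits a much stronger bound. The proof averages over Fourier coordinates of the noise, a device used by Sen and Virág [15] for symmetric Toeplitz matrices.

**Theorem 5.1.** *In the pure model, for every signal and every $\eta>0$,*

$$\mathbb P(\sigma_{\min}(\mathbf T)\le\eta)\le\mathbb E\big[\mathcal N_{\mathbf T}(\eta)^2\big]\le16n\eta^2/\tau^2 .$$

*Proof.* Write the Hankel matrix as $\mathbf H=\sum_l\mathbf h_lE_l$, where $(E_l)_{pq}=1$ if $p+q=l$ and $0$ otherwise. Put

$$f=\log\det\chi(\eta I+\mathbf H),\qquad\mathbf Y=(\eta I+\mathbf H)^{-1}=Y_0+Y_1\mathbf i+Y_2\mathbf j+Y_3\mathbf k .$$

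Since $\mathbf H^*=-\mathbf H$, the determinant equals $\prod_j(\eta^2+\sigma_j^2)>0$, and

$$\operatorname{tr}Y_0=\sum_j\frac\eta{\eta^2+\sigma_j^2}\ge\frac{\mathcal N_{\mathbf T}(\eta)}{2\eta}.$$

The second derivative of $f$ in a direction $\mathbf E$ is $-2\Re\operatorname{tr}(\mathbf{YEYE})$. Moreover, $\mathbf{iYi}+\mathbf{jYj}+\mathbf{kYk}=\mathbf Y-4Y_0$. The Laplacian of $f$ in the $3(2n-1)$ real coordinates of the $\mathbf h_l$ is therefore

$$\Delta f=\sum_l\Big(6\operatorname{tr}(Y_0E_lY_0E_l)+2\sum_{b=1}^3\operatorname{tr}(Y_bE_lY_bE_l)\Big).$$

Every real matrix $Y$ satisfies $\sum_l\operatorname{tr}(YE_lYE_l)=\sum_k\big(\sum_{p-q=k}Y_{pq}\big)^2$. Hence $\Delta f\ge6(\operatorname{tr}Y_0)^2$.

Now compute the Laplacian in the orthonormal sine and cosine basis of $\mathbb R^{2n-1}$. Each basis vector generates a Hankel matrix of rank at most two. In each of the corresponding Gaussian coordinates, the determinant thus has degree at most four and no real zero. Lemma 2.2 gives $\tau^2\mathbb E\Delta f\le12(2n-1)$. Therefore $\mathbb E(\operatorname{tr}Y_0)^2\le4n/\tau^2$, and the result follows. □

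With four channels, no polynomial bound can be uniform in the signal.

**Theorem 5.2.** *For every odd $n\ge3$ there is a quaternion signal with $\rho\le C^n$ such that, in the full model with $\tau=1$,*

$$\mathbb E\,\sigma_{\min}(\mathbf T)\le3n(3/5)^{(n-1)/4}.$$

*In particular, the factor $\rho^4$ in Theorem 4.3 cannot be replaced by $\rho^{o(1)}$, even if the power of $n$ is increased.*

*Proof.* Let $n=2k+1$. We identify complex polynomials with their coefficient vectors, and a bar conjugates the coefficients. Put $a=(z-\mathbf i)^k$ and $b=(z-2\mathbf i)^k$, and define

$$\varphi(f)=\operatorname*{Res}_{z=\mathbf i}\frac f{ab\bar b},\qquad\psi(f)=\operatorname*{Res}_{z=-2\mathbf i}\frac f{a\bar a\bar b}.$$

Let $\mathbf H$ be the Hankel matrix with entries $\mathbf h_l=\varphi(z^l)+\psi(z^l)\mathbf j$. Integration over circles of radius $1/2$ shows that $|\mathbf h_l|\le C^n$. For complex polynomials $f,g$ of degree less than $n$,

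$$f^T\mathbf Hg=\varphi(fg)+\psi(f\bar g)\mathbf j .$$

Thus $u=a\bar b$ and $v=ab$ satisfy $u^T\mathbf H=0$ and $\mathbf Hv=0$.

For $0\le l<k$, let $P$ have the columns $\bar b(z-\mathbf i)^l$ followed by the columns $a(z+2\mathbf i)^l$. Let $Q$ have the columns $b(z-\mathbf i)^{k-1-l}$ followed by the columns $a(z-2\mathbf i)^{k-1-l}$. Evaluating the residues gives $P^T\mathbf HQ=\operatorname{diag}(I_k,\mathbf jI_k)$. Hence $\mathbf H$ has rank $n-1$, and $\|\mathbf H^\dagger\|\le\|P\|\|Q\|\le C^n$.

On the unit circle, with $s=\operatorname{Im}z$,

$$\begin{aligned}|uv|^{2/k}&=4(1-s)^2(25-16s^2)\le8(1+s^2)(25-16s^2)\le216,\\|u\bar v|^{2/k}&=4(1-s^2)(5+4s)^2\le8(1-s^2)(25+16s^2)\le216 .\end{aligned}$$

On the other hand, $n\|u\|^2\ge|u(1)|^2=10^k$ and $n\|v\|^2\ge|v(-\mathbf i)|^2=36^k$. Let $\hat u,\hat v$ be the normalized vectors, and let $\mathbf G$ be the Hankel noise matrix. Parseval's identity gives

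$$\mathbb E|\hat u^T\mathbf G\hat v|^2=\frac{2\|uv\|^2+2\|u\bar v\|^2}{\|u\|^2\|v\|^2}\le4n^2(3/5)^k. \tag{17}$$

For $\lambda>0$, the vector $\mathbf x=\hat v-\lambda^{-1}\mathbf H^\dagger\mathbf G\hat v$ has norm at least one, and

$$(\lambda\mathbf H+\mathbf G)\mathbf x=\overline{\hat u}\,(\hat u^T\mathbf G\hat v)-\lambda^{-1}\mathbf G\mathbf H^\dagger\mathbf G\hat v .$$

Since $\mathbb E\|\mathbf G\|^2\le4n^2$, the signal $\lambda\mathbf H$ has the required property for $\lambda=C_1^n$ with $C_1$ a large absolute constant. □

**Remark 5.3.** The same example shows that Rump's identity fails exponentially for $d=2$. Let $\eta>0$ be the maximum of $|\hat u^T\mathbf E\hat v|$ over quaternion Hankel matrices with $\|\mathbf E\|\le1$, attained at $\mathbf E_0$. The estimates leading to (17) give $\eta\le Cn^{3/2}(3/5)^{k/2}$. For fixed $n$ and small $Z$,

$$\sigma_{\min}(\chi(\mathbf H)+Z)=\sigma_{\min}\big(\chi(\hat u^T)Z\chi(\hat v)\big)+O(\|Z\|^2).$$

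Every complex block Hankel matrix $E$ equals $\chi(\mathbf E_1)+\mathbf i\chi(\mathbf E_2)$ for quaternion Hankel matrices of norm at most $\|E\|$. For small $t>0$, the matrix $\chi(\mathbf H+t\mathbf E_0)$ therefore has smallest singular value $t\eta+O(t^2)$, while its structured distance to singularity is at least $t/4$.

## 6. The QRGRK method for the signal filter problem

Let $\boldsymbol\alpha_i^T$ be the $i$th row of $\mathbf T$, and put $w_i(\mathbf x)=|\mathbf c_i-\boldsymbol\alpha_i^T\mathbf x|^2/\|\boldsymbol\alpha_i\|^2$.

**Algorithm 6.1** (QRGRK [20]). Given $\mathbf x^0$ and $\theta\in[0,1]$, repeat the following for $k=0,1,\dots$ while the residual is nonzero.

1. Form the set of indices $i$ with
$$w_i(\mathbf x^k)\ge\theta\max_jw_j(\mathbf x^k)+(1-\theta)\frac{\|\mathbf c-\mathbf T\mathbf x^k\|^2}{\|\mathbf T\|_F^2}.$$
2. Draw $i_k$ from this set with probability proportional to $|\mathbf c_i-\boldsymbol\alpha_i^T\mathbf x^k|^2$.
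3. Set $\mathbf x^{k+1}=\mathbf x^k+\bar{\boldsymbol\alpha}_{i_k}(\mathbf c_{i_k}-\boldsymbol\alpha_{i_k}^T\mathbf x^k)/\|\boldsymbol\alpha_{i_k}\|^2$.

In both noise models $\mathbf T$ is almost surely nonsingular. Write $\mathbf x_*=\mathbf T^{-1}\mathbf c$ and $\mathbf e^k=\mathbf x^k-\mathbf x_*$.

**Theorem 6.2.** *Let $0<\varepsilon,\beta<1$.*

1. *In the full model, with probability at least $1-\beta$ over the noise, every run of Algorithm 6.1, for all $\mathbf c$, $\mathbf x^0$ and $\theta$, satisfies $\|\mathbf e^k\|\le\varepsilon\|\mathbf e^0\|$ whenever*
$$k\ge Cn^{20}\rho^{10}\beta^{-15}\log(1/\varepsilon).$$
*In the pure model, $k\ge Cn^3\rho^2\beta^{-2}\log(1/\varepsilon)$ suffices.*
2. *In either model, let $\theta>0$ and $\mathbf x^0=0$. Let $\mathbf c=\mathbf T\mathbf x_*$, where $\mathbf x_*$ is uniform on the unit sphere of $\mathbb Q^n$ and independent of the noise. With probability at least $1-\beta$, every run satisfies $\|\mathbf e^k\|\le\varepsilon$ whenever*
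$$k\ge n\left(\frac{C\rho}{\beta\varepsilon}\right)^{C/\sqrt\theta}.$$

*Proof.* Put $v_k=w_{i_k}(\mathbf x^k)$. Each step is an orthogonal projection, and the maximum of the $w_i$ is at least their weighted mean. Hence, on every run,

$$\|\mathbf e^{k+1}\|^2=\|\mathbf e^k\|^2-v_k,\qquad v_k\ge\frac{\|\mathbf T\mathbf e^k\|^2}{\|\mathbf T\|_F^2},\qquad v_k\ge\theta\max_iw_i(\mathbf x^k). \tag{18}$$

For real systems, this pathwise form of the estimate was observed in [17]. Also $\mathbb E\|\mathbf T\|_F^2\le8n^2\tau^2\rho^2$, so with probability at least $1-\beta/2$,

$$\|\mathbf T\|_F^2\le16n^2\tau^2\rho^2/\beta. \tag{19}$$

By (18), each step multiplies the squared error by at most $1-\sigma_{\min}^2(\mathbf T)/\|\mathbf T\|_F^2$. The first part now follows from (19) and Theorems 4.3 and 5.1.

For the second part we adapt an argument of DeVore and Temlyakov [4]. Take $K\ge4$ in Theorem 4.3 with $d=2$, and define $\delta$ by $K(\rho^5\delta)^{1/17}=\beta\varepsilon^2/8$. Let $\mathbf u$ be the projection of $\mathbf e^0$ onto the right singular vectors with singular values at most $\delta\tau\sqrt n$. By Theorem 4.3 or 5.1,

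$$\mathbb E\|\mathbf u\|^2=\frac1n\,\mathbb E\,\mathcal N_{\mathbf T}(\delta\tau\sqrt n)\le\frac{\beta\varepsilon^2}8 .$$

With probability at least $1-\beta$, both (19) and $\|\mathbf u\|\le\varepsilon/2$ therefore hold. We work on this event.

Write $\mathbf e^0=\mathbf u+\mathbf T^*\mathbf y$ with $\|\mathbf y\|\le1/(\delta\tau\sqrt n)$, and set

$$b_k=\frac{\|\mathbf T\|_F}{\delta\tau\sqrt n}+\frac1{\sqrt\theta}\sum_{j<k}\sqrt{v_j}.$$

The step $\mathbf e^{j+1}-\mathbf e^j$ has length $\sqrt{v_j}$ and is a right multiple of $\bar{\boldsymbol\alpha}_{i_j}$. By (18), its inner product with $\mathbf e^k$ has modulus at most $\sqrt{v_jv_k/\theta}$. Take the inner product of $\mathbf e^k$ with

$$\mathbf e^k=\mathbf u+\mathbf T^*\mathbf y+\sum_{j<k}(\mathbf e^{j+1}-\mathbf e^j).$$

This gives $\|\mathbf e^k\|^2\le\|\mathbf e^k\|\|\mathbf u\|+b_k\sqrt{v_k}$.

As long as $\|\mathbf e^k\|>\varepsilon$, it follows that $\|\mathbf e^k\|^2\le2b_k\sqrt{v_k}$. With $\gamma=\sqrt\theta/2$, we then have

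$$\|\mathbf e^{k+1}\|^2\le\|\mathbf e^k\|^2\Big(1-\frac{\sqrt{v_k}}{2b_k}\Big),\qquad b_{k+1}^\gamma\le b_k^\gamma\Big(1+\frac{\sqrt{v_k}}{2b_k}\Big).$$

Thus $\|\mathbf e^k\|^2b_k^\gamma$ does not increase during these steps, and so $b_k\le b_0\varepsilon^{-4/\sqrt\theta}$. Each such step has $v_k\ge\varepsilon^{4+8/\sqrt\theta}/(4b_0^2)$. Since $\sum_kv_k\le1$, there are at most $4b_0^2\varepsilon^{-4-8/\sqrt\theta}$ of them. Finally, (19) gives $b_0^2\le16n\rho^2/(\beta\delta^2)$, and substituting the value of $\delta$ yields the stated bound. □

## 7. Conclusions

Noise in the samples makes every square quaternion or block Toeplitz system well conditioned, up to factors polynomial in its size and signal-to-noise ratio, even when its first-order effect on the smallest singular value is exponentially small. This turns the convergence factor of QRGRK into a complexity bound for the signal filter problem with an arbitrary input signal.

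The dependence on the signal-to-noise ratio is necessary for four channels. For three channels, the bound on the smallest singular value does not involve the signal. The exponents in Theorems 4.1 and 4.3 have not been optimized, and the resulting four-channel iteration bound is too large to predict observed iteration counts. Determining the best exponents remains open.
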